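# A short coupling proof of bootstrap consistency in nonparametric regression with flat-top kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

McMurry and Politis showed that, for fixed design regression with independent and identically distributed errors of finite variance and a rapidly decaying flat-top kernel, the residual bootstrap is consistent in the Mallows metric at interior points. No bias correction is needed at the bandwidth $n^{-1/(2k+1)}$ when the regression function has $k$ continuous derivatives, the first of them bounded. A short, self-contained proof of this theorem is given. One explicit coupling, built from the ranks of the unobserved errors, replaces all of the lemmas on the Mallows metric used in the original argument, and no variance expansion is required. The convergence is obtained in mean square, uniformly over compact sets of interior points. The only kernel decay used is a finite $k$th absolute moment, and an example shows that some decay is indispensable.

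## 1 Introduction

This article concerns the proof that the residual bootstrap is valid for kernel regression. Given noisy observations of an unknown function $r$, one would like to know the distribution of the error of a kernel estimate of $r(x)$. Resampling residuals reproduces the random part of that error. The bias must be handled by other means.

Härdle and Bowman [5] estimate the bias directly, Härdle and Marron [6] resample around an oversmoothed curve, and Neumann and Polzehl [11] undersmooth. McMurry and Politis [9] instead use a flat-top kernel, and their main result, Theorem 2 of [9], shows that a single bandwidth then suffices.

Their proof follows the approach of Freedman [3] and Härdle and Bowman [5]. It compares four distributions in the Mallows metric: the law of the errors, and the empirical laws of the errors, the residuals and the centered residuals. The comparisons use Lemmas 8.4, 8.8 and 8.9 of Bickel and Freedman [1], the triangle inequality for the metric, and a centering identity proved with optimal couplings. The proof also uses a variance expansion and a bias calculation whose details are in [8]. We know of no other proof of the theorem. The closest general treatment we know is that of Lopes [7, Theorems 1 and 2] for linear models, which passes through the same four distributions and relies on lemmas from [1, 3].

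Here the theorem is proved without any of those results. We draw a residual by choosing the *rank of its unobserved error* with a uniform variable, and use the same uniform variable to generate a new error. Two features of this construction shorten the argument.

- Only the variance of the difference between the two draws matters, so the centering of the residuals needs no analysis.
- Unconditionally, the selected error and the new error have exactly the same law. One truncation controls both, so no limit theorem for empirical measures is needed.

Of the Mallows metric we use only the definition. The two facts needed about the estimator follow from the Cauchy–Schwarz inequality and Taylor's theorem. The hypotheses are those of [9], namely a regular fixed design, independent and identically distributed errors of finite variance, a smooth $r$, and a flat-top kernel with decaying tails. The decay, which [9] asserts in a remark, is stated here as an explicit and weaker condition.

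The individual tools are classical. The separation of bias from variance is as in [5, 9]. Coupling weighted sums term by term comes from [1], and pairing each residual with its own error comes from [3]. For the quantile coupling, and the estimation of its cost by integrating a difference of distribution functions, see Bobkov and Ledoux [2]. Taylor expansion is the standard treatment of kernel bias; Mynbaev and Martins-Filho [10], for example, use it to obtain a bias of order $o(h^k)$ in density estimation. The contribution of this article is the short, complete argument assembled from these tools.

Section 2 describes the estimator, Section 3 gives the bootstrap procedure and the main theorem, and Section 4 shows that kernel decay cannot be omitted. All proofs are in Section 5.

## 2 Description of the Estimator

The observations are $Y_i=r(x_i)+\epsilon_i$ at fixed points $0<x_1<\dots<x_n<1$. Put $s_0=0$, $s_n=1$, and $s_i=(x_i+x_{i+1})/2$ for $0<i<n$. For a kernel $K$ and a bandwidth $h>0$, write $K_h(u)=h^{-1}K(u/h)$. The estimator of Gasser and Müller [4] is

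$$
\hat r_h(x)=\sum_{i=1}^n w_i(x)Y_i,\qquad w_i(x)=\int_{s_{i-1}}^{s_i}K_h(x-u)\,du .
$$

Its bias is denoted by $b(x)=E\hat r_h(x)-r(x)$. The kernel and the model are taken from [9].

**Definition 1** *Let $\lambda$ be a real, even, infinitely differentiable function that equals 1 near the origin, with $\lambda(s)$ and $s\lambda(s)$ integrable. The associated flat-top kernel is*

$$
K(v)=\frac1{2\pi}\int_{-\infty}^{\infty}\lambda(s)e^{-isv}\,ds .
$$

**Assumption 1** *There is a positive, Lipschitz continuous density $f$ on $[0,1]$ such that $\int_0^{x_i}f(t)\,dt=(i-1/2)/n$ for each $i$.*

**Assumption 2** *The $\epsilon_i$ are independent draws from a fixed distribution function $G$ with mean zero and variance $\sigma^2<\infty$.*

**Assumption 3** *On $(0,1)$, the function $r$ has $k\ge1$ continuous derivatives and $r'$ is bounded.*

In [9] the tails of $K$ are taken to vanish faster than every power. This is asserted in the first remark after Theorem 1 there, and is used in the proof of that theorem. We need only its consequence

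$$
\int_{-\infty}^\infty |v|^k|K(v)|\,dv<\infty. \tag{1}
$$

Condition (1) holds for every $k$ when $\lambda$ has compact support, as it does in the simulations of [9].

**Theorem 1** *Suppose that Assumptions 1–3 hold and that $K$ is a flat-top kernel satisfying (1). Let $A\subset(0,1)$ be compact. As $n\to\infty$ and $h\to0$,*

$$
\sup_{x\in A}\sum_{i=1}^n w_i(x)^2=O\!\left(\frac1{nh}\right)
\qquad\text{and}\qquad
\sup_{x\in A}|b(x)|=o(h^k)+O(1/n).
$$

**Remark:** The same bias bound is stated in [9]. The Fourier calculation given there requires an extension of $r$ whose transform $\check r$ satisfies $\int|s|^k|\check r(s)|\,ds<\infty$. Assumption 3 does not guarantee this. For instance, with $k=1$ and $r(x)=x^2\sin(1/x)$, a finite integral would force $r'$ to have a limit at $0$, which it does not. The proof in Section 5 has no such requirement.

## 3 Bootstrap Confidence Bands

Fix $0<\eta<1/2$, and let $I=\{j:\eta\le x_j\le1-\eta\}$ and $m=|I|$. By Assumption 1, $m\to\infty$, and we take $n$ large enough that $m\geq1$. The procedure of [9] has four steps.

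1. Form the residuals $\hat\epsilon_j=Y_j-\hat r_h(x_j)$ for $j\in I$.
2. Subtract their average to obtain $\tilde\epsilon_j=\hat\epsilon_j-m^{-1}\sum_{l\in I}\hat\epsilon_l$.
3. Draw $\epsilon_1^*,\dots,\epsilon_n^*$ with replacement from the $\tilde\epsilon_j$, and set $Y_i^*=\hat r_h(x_i)+\epsilon_i^*$.
4. With the same bandwidth, compute $\hat r_h^*(x)=\sum_i w_i(x)Y_i^*$.

Let $E^*$ denote expectation given the data. The Mallows distance $d_2$ between two laws is the infimum of $(E(V-W)^2)^{1/2}$ over all pairs $(V,W)$ having those laws as marginals. The quantity of interest is

$$
D_n(x)=d_2\Big(\sqrt{nh}\,[\hat r_h(x)-r(x)],\ \sqrt{nh}\,[\hat r_h^*(x)-E^*\hat r_h^*(x)]\Big).
$$

The first argument stands for its sampling law, and the second for its conditional law given the data.

**Assumption 4** *The bandwidth $h$ is proportional to $n^{-1/(2k+1)}$.*

**Theorem 2** *Suppose that Assumptions 1–4 hold and that $K$ is a flat-top kernel satisfying (1). Then, for every compact $A\subset(0,1)$,*

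$$
E\Big[\sup_{x\in A}D_n(x)^2\Big]\to0 .
$$

*In particular, $D_n(x)\to_P0$ for every $x\in(0,1)$.*

The last assertion is the theorem of McMurry and Politis [9, Theorem 2]. The restriction to interior points is implicit there, and it is needed because $E\hat r_h(0)\to r(0+)/2$.

**Remark:** The proof uses Assumption 4 only through $nh\to\infty$ and $nh^{2k+1}=O(1)$, so it covers every nonrandom bandwidth sequence with these two properties. The uniformity in Theorem 2 concerns the pointwise laws; no claim is made about simultaneous coverage.

## 4 An Example

The smoothness of $\lambda$ in Definition 1 does not by itself make $K$ decay rapidly, since the derivatives of $\lambda$ need not be integrable. The next result shows that the decay asserted in [9] must be read as a hypothesis, because the theorem is false without it. This result is not used in proving Theorems 1 and 2.

**Proposition 1** *There is a square integrable kernel satisfying Definition 1 with the following property. Under Assumptions 1–3, for any $k\ge1$ and $h=n^{-1/(2k+1)}$, the convergence $D_n(1/2)\to_P0$ fails for at least one of the two regression functions $r$ and $r+1$.*

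## 5 Technical Proofs

PROOF OF THEOREM 1: Since $\lambda$ is integrable, $K$ is bounded. By (1), the functions $K^2$ and $v^jK(v)$, $0\le j\le k$, are therefore integrable. Fourier inversion gives $\lambda(s)=\int K(v)e^{isv}dv$, and evaluating this and its derivatives at $s=0$ yields

$$
\int K(v)\,dv=1,\qquad \int v^jK(v)\,dv=0\quad(1\le j\le k). \tag{2}
$$

By Assumption 1, each cell $[s_{i-1},s_i]$ has length at most $\Delta=1/(n\min f)$. The Cauchy–Schwarz inequality on each cell proves the first claim:

$$
\sum_i w_i(x)^2\le\Delta\int_0^1K_h(x-u)^2\,du\le\frac{\Delta}{h}\int K(v)^2\,dv .
$$

For the bias, note that $r$ is bounded, and extend it by zero outside $(0,1)$. Let

$$
R(x,y)=r(x+y)-\sum_{j=0}^k\frac{r^{(j)}(x)}{j!}y^j,\qquad
\omega(\delta)=\sup_{x\in A,\ 0<|y|\le\delta}\frac{|R(x,y)|}{|y|^k}.
$$

By Taylor's theorem and the uniform continuity of $r^{(k)}$ near $A$, we have $\omega(\delta)\to0$ as $\delta\to0$. Also $|R(x,y)|\le C(1+|y|^k)$ for all $x\in A$ and all $y$, so $\omega$ is bounded on $(0,\infty)$.

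Replacing $r(x_i)$ by $r(u)$ on the $i$th cell changes $E\hat r_h(x)$ by at most $\Delta\sup|r'|\int|K|=O(1/n)$. Hence, by (2), uniformly in $x\in A$,

$$
b(x)=\int K(v)\,r(x-hv)\,dv-r(x)+O(1/n)=\int K(v)\,R(x,-hv)\,dv+O(1/n).
$$

The last integral is at most $h^k\int|v|^k|K(v)|\,\omega(h|v|)\,dv$ in absolute value. This is $o(h^k)$ by (1) and dominated convergence. $\square$

PROOF OF THEOREM 2: We may enlarge $A$ so that it contains $[\eta,1-\eta]$. Let $U$ be uniform on $(0,1)$ and independent of the data. Define

$$
Z=\inf\{t:G(t)\ge U\},\qquad
J=\text{the index of the $\lceil mU\rceil$th smallest of the errors }\epsilon_j,\ j\in I,
$$

with ties broken by index. Given the data, $Z$ has law $G$ and $J$ is uniform on $I$. In particular $J$ is independent of the data, so $\epsilon_J$ has unconditional law $G$.

Repeat the construction with independent uniforms to obtain pairs $(Z_i,J_i)$, $1\le i\le n$. Given the data, $b(x)+\sum_iw_i(x)Z_i$ has the sampling law of $\hat r_h(x)-r(x)$, and $\sum_iw_i(x)\tilde\epsilon_{J_i}$ has the bootstrap law of $\hat r_h^*(x)-E^*\hat r_h^*(x)$. The differences $Z_i-\tilde\epsilon_{J_i}$ are conditionally independent with mean zero. A shift does not change a variance, so each has conditional variance at most $E^*(Z-\hat\epsilon_J)^2$. By the definition of $d_2$,

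$$
D_n(x)^2\le nh\,b(x)^2+\Big(nh\sum_iw_i(x)^2\Big)\,E^*(Z-\hat\epsilon_J)^2 .
$$

By Theorem 1, uniformly on $A$, the first term is $o(nh^{2k+1})+O(h/n)=o(1)$ and the factor in large parentheses is bounded. Writing $\|V\|=(EV^2)^{1/2}$, it therefore suffices to show that $\|\epsilon_J-\hat\epsilon_J\|$ and $\|Z-\epsilon_J\|$ tend to zero.

For the first, $\epsilon_j-\hat\epsilon_j=\hat r_h(x_j)-r(x_j)$ and $J$ is independent of the data. Thus Theorem 1 and $nh\to\infty$ give

$$
\|\epsilon_J-\hat\epsilon_J\|^2=\frac1m\sum_{j\in I}\Big[b(x_j)^2+\sigma^2\sum_iw_i(x_j)^2\Big]\to0 .
$$

For the second, let $G_m(t)$ be the proportion of indices $j\in I$ with $\epsilon_j\le t$. It has mean $G(t)$ and variance at most $1/(4m)$. By construction, $\{Z\le t\}=\{U\le G(t)\}$ and $\{\epsilon_J\le t\}=\{U\le G_m(t)\}$, so

$$
E\big|\mathbf 1\{Z\le t\}-\mathbf 1\{\epsilon_J\le t\}\big|=E|G(t)-G_m(t)|\le\frac1{2\sqrt m}.
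$$

Fix $M>0$ and let $\tau(z)=\max(-M,\min(z,M))$. Integrating over $t\in[-M,M]$ gives $E|\tau(Z)-\tau(\epsilon_J)|\le M/\sqrt m$. Since $|\tau|\le M$, it follows that $\|\tau(Z)-\tau(\epsilon_J)\|^2\le2M^2/\sqrt m$. Finally, $Z$ and $\epsilon_J$ have the same law, so truncation moves them by the same amount in norm:

$$
\|Z-\epsilon_J\|\le2\,\|Z-\tau(Z)\|+\sqrt2\,M\,m^{-1/4}.
$$

Let $n\to\infty$ and then $M\to\infty$. Since $EZ^2<\infty$, we obtain $\|Z-\epsilon_J\|\to0$. $\square$

PROOF OF PROPOSITION 1: Let $\lambda_0\ge0$ satisfy Definition 1 and vanish outside $[-1,1]$. Its kernel $K_0$ decays faster than every power, integrates to 1, and has $K_0(0)>0$. Put

$$
\lambda(s)=\lambda_0(s)+\sum_{j\ge1}2^{-j}\lambda_0(|s|-2j)\,s\sin(4^js).
$$

The sum is locally finite, vanishes on $[-1,1]$, and decays exponentially. Hence $\lambda$ satisfies Definition 1, and its kernel $K$ is square integrable by Plancherel's theorem.

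Let $T=1/(2h)$. Adding 1 to $r$ changes $b(1/2)$ by

$$
\beta=\int_{-T}^TK(v)\,dv-1=\frac1\pi\int\lambda(s)\frac{\sin(Ts)}s\,ds-1 .
$$

Set $\kappa_j(a)=\frac1{2\pi}\int\lambda_0(s-2j)\cos(as)\,ds=\cos(2ja)K_0(a)$. Writing each product of sines as a difference of cosines gives

$$
\beta=-\int_{|v|>T}K_0(v)\,dv+2\sum_{j\ge1}2^{-j}\big[\kappa_j(T-4^j)-\kappa_j(T+4^j)\big].
$$

Take the subsequence $n=(2\cdot4^l)^{2k+1}$, along which $T=4^l$ and $\sqrt{nh}=(2T)^k$. Apart from $T-4^l=0$, all of the arguments $T\pm4^j$ have absolute value at least $T/2$. Consequently $\beta=2K_0(0)T^{-1/2}+O(1/T)$, and $\sqrt{nh}\,\beta\to\infty$.

The nonrandom sequence $\sqrt{nh}\,|b(1/2)|$ is therefore unbounded for at least one of $r$ and $r+1$. It is a lower bound for $D_n(1/2)$, because the Mallows distance between two laws is at least the distance between their means. $\square$
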